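# Selecting Bellman-Complete Representations by Testing for Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning, representation selection is the task of finding a good policy when one of many candidate representations is adequate, but the learner does not know which. When "adequate" means Bellman complete, or a bisimulation, known general methods pay either polynomially in the number of candidates or exponentially in the horizon. Known lower bounds rule out a fully polynomial guarantee, but their representations grow with the horizon. For a representation of fixed size, it has remained open whether both costs can be avoided. We show that they can. Completeness cannot be checked from single transitions, so our algorithm checks one of its consequences: stability. With $A$ actions, effective horizon $H$, and a class $\Phi$ of $d$-dimensional representations, it finds an $\varepsilon$-optimal policy from $(dAH)^{O(d)}\varepsilon^{-2}\log^2|\Phi|$ episodes, up to logarithms in the accuracy and confidence. It needs no low-rank, coverability or simulator assumption. We prove that $(AH)^{\Omega(d)}$ episodes are necessary when $H\ge d^2$. For offline policy evaluation, we also determine the leading constant in the exponent.

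## 1. Introduction

A representation is Bellman complete if its linear span is closed under the Bellman operator. Bisimulation abstractions are the classical example (Chen & Jiang, 2019). An agent that is given such a representation can learn at a cost independent of the number of states (Zanette et al., 2020). Usually, however, the agent has only a large class of candidates. Trying them one by one is too expensive, and scoring them by prediction error fails in stochastic environments because of the double sampling problem (Jiang, 2024).

Whether selection can cost only logarithmically in the number of candidates is an old question about state abstraction. Modi et al. (2020) showed that this is impossible if all other parameters must enter polynomially. Their abstractions have a number of states that grows with both the horizon and the logarithm of the number of candidates. Their result therefore does not decide what happens for, say, ten abstract states, a long horizon, and exponentially many encoders.

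Our starting point is the work of Pavse et al. (2025) on kernel representations for offline policy evaluation (KROPE). They show that if the Gram matrix of a representation satisfies a Bellman equation over independent pairs of transitions, then the projected Bellman update is stable. They use this fact to design a representation. We use it to compare two representations. If both are stable, and the data cannot separate their one-step backups, then their disagreement is amplified once per *dimension* rather than once per time step. This suggests the following question:

<p align="center"><b><i>Can a test for stability select among exponentially many representations at a cost polynomial in the horizon?</i></b></p>

We show that it can, for every fixed dimension. Our contributions are:

1. We introduce certification of abstractions by stability testing (CAST), which is valid in stochastic environments and uses no auxiliary function class (Section 3).
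2. Using a KROPE kernel, we bound the error of CAST for offline policy evaluation (Section 3.2). We then extend the argument to control (Section 3.3).
3. We prove that online selection takes $(dAH)^{O(d)}\,\mathrm{polylog}|\Phi|$ episodes, assuming only that one candidate is Bellman complete (Section 3.4).
4. We prove lower bounds that match the online exponent up to a constant factor and the evaluation exponent up to an additive constant (Section 4).

## 2. Background

This section fixes notation, states the problem, and reviews earlier results.

### 2.1 Problem Setup and Notation

We consider a discounted Markov decision process (MDP) with a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, transition kernel $P$, and initial distribution $d_0$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$. A policy $\pi$ has expected return $J(\pi)$ and normalized discounted state occupancy $d^\pi$.

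We treat two tasks together. For a bounded function $h$ on $\mathcal S\times\mathcal A$, let $v_h(s):=\max_a h(s,a)$ in *control*, and let $v_h(s):=\sum_a\pi_e(a|s)h(s,a)$ in *evaluation* of a target policy $\pi_e$. The Bellman operator $\mathcal Th:=r+\gamma Pv_h$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is $q^*$ or $q^{\pi_e}$ respectively, and has norm at most $H$.

An online learner runs episodes from $d_0$ and may end an episode at any time. It cannot reset to a state of its choice.

### 2.2 Representation Selection

We identify a bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with the span $L$ of its coordinates. We call $L$ *Bellman complete* if $\mathcal TL\subseteq L$. The learner is given a family $\mathcal L$ of such spaces, each of dimension at most $d$.

**Assumption 1 (Realizability).** Some $L^*\in\mathcal L$ is Bellman complete.

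Nothing is assumed about the other candidates. Set $R:=2H^{3/2}$ and
$$\mathcal F:=\{h: h\in L\text{ for some }L\in\mathcal L,\ \|h\|_\infty\le R\}.$$
Let $\mathcal N(\xi)$ be the smallest size of a subset of $\mathcal F$ that is a $\xi$-net of $\mathcal F$ in $\|\cdot\|_\infty$. Two cases are of particular interest.

**Feature classes.** If $\mathcal L$ comes from a finite class $\Phi$, then $\mathcal N(\xi)\le|\Phi|(1+2R/\xi)^d$.

**State abstractions.** Let $\Psi$ be a finite class of maps $\psi:\mathcal S\to\{1,\dots,K\}$ that contains a bisimulation $\psi^*$. This means that $r$ and the $K$ functions $P\mathbf 1\{\psi^*=z\}$ depend on $(s,a)$ only through $(\psi^*(s),a)$. Their span is Bellman complete for control, because $v_h$ is a function of $\psi^*$ for each $h$ in the span. Let $\mathcal L$ consist of all spaces of dimension at most $K+1$ of functions of $(\psi(s),a)$, for $\psi\in\Psi$. Then Assumption 1 holds with $d=K+1$, and $\mathcal N(\xi)\le|\Psi|(1+2R/\xi)^{KA}$.

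### 2.3 One-Step Coverage

An offline dataset consists of $n$ independent transitions with $(s,a)\sim\mu$. We write $\hat{\mathbb E}$ for the empirical mean, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\mu'$ for the law of the next state $s'$.

**Definition 1 (One-step coverage).** The data have one-step coverage $\kappa\ge1$ if, for all $(s,a)$, we have $\mu'(s)\le\kappa\mu(s,a)$ in control, or $\mu'(s)\pi_e(a|s)\le\kappa\mu(s,a)$ in evaluation.

Bounding the maximum by a sum in control, and using Jensen's inequality in evaluation, gives
$$\mathbb E\big[(v_h(s')-v_{h'}(s'))^2\big]\le\kappa\|h-h'\|_\mu^2. \tag{1}$$
This condition does not restrict the dynamics. Section 3.4 obtains $\kappa=2A$ in every MDP.

### 2.4 Related Works

**Selecting representations online.** The regret bounds of Maillard et al. (2011) and Ortner et al. (2019) grow polynomially with the number of candidates. Importance sampling has logarithmic dependence but is exponential in the horizon. Other logarithmic bounds need additional structure, such as low Bellman rank (Jiang et al., 2017), low-rank dynamics (Agarwal et al., 2020), or coverability with resets (Mhammedi et al., 2024). The lower bounds of Modi et al. (2020) for bisimulations, and of Chen et al. (2022) for linearly complete features, use a separate representation at each time step.

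The closest guarantee in form is the $(AH)^{O(d)}$ bound of Sekhari et al. (2021) for agnostic learning in rank-$d$ MDPs. They extrapolate each policy's expected rewards through a linear recurrence. Under Assumption 1, the dynamics can have unbounded rank, and a policy built from a wrong candidate need not obey a short recurrence.

**Selecting representations offline.** Jiang et al. (2015) treat nested abstractions. Chang et al. (2022) learn Bellman-complete features, using an extra function class to correct for double sampling. Jiang (2024) shows that the usual bisimulation loss suffers from double sampling, and that multi-step reward prediction can need exponentially many samples in the horizon. We borrow pairwise comparison from Xie & Jiang (2021). Their guarantee is polynomial, but it requires the data to cover every individual distribution $P(\cdot|s,a)$, which restricts the dynamics.

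**Stability and other tools.** The kernel Bellman equation is due to Castro et al. (2023), and its link to stability is due to Pavse et al. (2025). The underlying change of norm is classical (Rota, 1960). Our comparison with midpoints follows the star estimator of Audibert (2007). Our online loop combines halving (Littlestone, 1988) with collecting data from the learner's own policy (Ross et al., 2011).

## 3. Certification of Abstractions by Stability Testing

We first define the one-step test, then add the stability requirement, and finally give the online algorithm. All proofs are in Appendix B.

### 3.1 Accepted Backups

Fix a tolerance $\eta\in(0,1]$ and a failure probability $\delta$. Take
$$\xi:=\frac{\eta^2}{34R},\qquad n\ge\frac{76R^2}{\eta^2}\ln\frac{2\mathcal N(\xi)^3}{\delta}. \tag{2}$$
For each transition, let $Y_h$ be the observed reward plus $\gamma v_h(s')$.

**Definition 2 (Accepted backup).** For $u,h\in\mathcal F$, we say that $u$ is an accepted backup of $h$ if
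$$\hat{\mathbb E}\Big[(u-Y_h)^2-\big(\tfrac{u+w}{2}-Y_h\big)^2\Big]\le\eta^2\quad\text{for every }w\in\mathcal F.$$

In words, averaging $u$ with a function from any candidate does not noticeably improve the fit.

**Lemma 1.** Suppose that (2) holds and the data have one-step coverage $\kappa$. With probability at least $1-\delta$, the following hold for every $h^\circ$ with $h^\circ,\mathcal Th^\circ\in\mathcal F$.

(a) $\mathcal Th^\circ$ is an accepted backup of $h^\circ$.

(b) Whenever $u$ is an accepted backup of $h$,
$$\|u-\mathcal Th^\circ\|_\mu\le2\sqrt\kappa\,\|h-h^\circ\|_\mu+2\eta.$$

Applying (b) along value iteration loses a factor $2\sqrt\kappa$ per step, which is exponential in the horizon. The stability requirement removes this loss.

### 3.2 Certificates for Policy Evaluation

**Definition 3 (Certified function, evaluation).** A function $f$ is certified if there are $L\in\mathcal L$ containing $f$, a function $b\in L$ with $\|b\|_\infty\le1$, and a linear map $M:L\to L$ such that:

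1. $\|Mh\|_\infty\le\|h\|_\infty$ for all $h\in L$;
2. $b+\gamma Mh$ is an accepted backup of $h$ for all $h\in L$ with $\|h\|_\infty\le R$;
3. $f=b+\gamma Mf$.

> **Theorem 1.** Under Assumption 1 and on the event of Lemma 1, $q^{\pi_e}$ is certified, and every certified $f$ satisfies
> $$\|f-q^{\pi_e}\|_\mu\le(5H\sqrt\kappa)^{2d}\,\eta.$$
> In particular, error $\varepsilon\le1$ is achieved with $O\big(H^3(25\kappa H^2)^{2d}\varepsilon^{-2}\ln(2\mathcal N(\xi)/\delta)\big)$ transitions.

The proof runs the candidate's update and the true update side by side, as a single map $z\mapsto\mathbf b+\gamma\mathbf Mz$ on $L\times L^*$. We measure lengths using the solution of
$$\mathbf K=\mathbf b\mathbf b^\top+\gamma\,\mathbf M\mathbf K\mathbf M^\top. \tag{3}$$
This is the KROPE equation for the two models together, with the product of rewards as the short-term similarity. In this geometry, every orthogonal projection of the update is stable. We restore the at most $2d$ directions one at a time, starting with those in which the two models disagree least. Each direction costs one application of Lemma 1.

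### 3.3 Certificates for Control

**Definition 4 (Certified function, control).** A function $f$ with $\|f\|_\infty\le H$ is certified if it lies in some $L\in\mathcal L$ with the following property. Every $h\in L$ with $\|h-f\|_\infty\le H$ has an accepted backup $u\in L$ such that
$$\|u-f\|_\infty\le\gamma\|h-f\|_\infty.$$

> **Theorem 2.** Under Assumption 1 and on the event of Lemma 1, $q^*$ is certified, and every certified $f$ satisfies
> $$\|f-q^*\|_\mu\le2\big(400\,\kappa\sqrt d\,H^2\big)^{2d}\eta.$$

The optimality operator is nonlinear, so (3) is unavailable and some projections may be unstable. We therefore project only across wide gaps in the spectrum of the joint Gram matrix, where stability survives. At other scales we apply Lemma 1 directly. There are at most $2d$ eigenvalues, which limits how often this happens.

> **Takeaway #1: Stability as a Test for Completeness.** If some candidate is Bellman complete, then any candidate whose accepted backups are stable has an accurate fixed point on the data distribution.

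### 3.4 CAST Learning Algorithm

Given a policy $\pi$, we draw one transition as follows. Follow $\pi$ for $t\ge0$ steps, where $t$ has probability $(1-\gamma)\gamma^t$. Then take $j\ge0$ uniformly random actions, where $j$ has probability $2^{-j-1}$. Finally, record one more transition under a uniformly random action.

Let $P_U$ be the state transition matrix of the uniform policy. The recorded state has law $\nu=\sum_j2^{-j-1}d^\pi P_U^j$. Since $\nu P_U\le2\nu$ and $d^\pi\le2\nu$, the resulting distribution $\mu_\pi$ satisfies
$$\kappa=2A,\qquad d^\pi(s)\le2A\,\mu_\pi(s,a)\quad\text{for all }(s,a). \tag{4}$$

CAST maintains a finite set of value functions and acts greedily with respect to their pointwise median. It collects data from this policy and discards every function that is not close to a certified one. Either a quarter of the functions are discarded, or the median was already accurate on the states that its own policy visits. The pseudocode is in Appendix A.

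> **Theorem 3.** Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$, CAST returns a policy $\hat\pi$ with $J(\hat\pi)\ge J(\pi^*)-\varepsilon$. It uses at most
> $$(dAH)^{O(d)}\,\varepsilon^{-2}\ln^2\big(2\mathcal N(\xi)/\delta\big)$$
> episodes, each of expected length $H+1$, where $\xi=\varepsilon^2(dAH)^{-O(d)}$.

Substituting the covering numbers from Section 2.2 gives the following.

**Corollary 1.** For a finite feature class $\Phi$, it suffices to use $(dAH)^{O(d)}\varepsilon^{-2}\ln^2\frac{2|\Phi|}{\varepsilon\delta}$ episodes. For a class $\Psi$ of $K$-state abstractions containing a bisimulation, it suffices to use $(KAH)^{O(K)}\varepsilon^{-2}\ln^2\frac{2|\Psi|}{\varepsilon\delta}$ episodes.

## 4. Lower Bounds

We next ask whether the dimension has to appear in the exponent.

### 4.1 Online Selection

> **Theorem 4.** Let $2\le d\le H$, and let $N$ be a positive integer with
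> $$N\le\Big(\frac{(A-1)(H-1)}{d-1}\Big)^{(d-1)/2}.$$
> There are a class of $N$ feature maps of dimension $d$ and $N$ MDPs, each satisfying Assumption 1, with the following property. Any learner that returns an $H/6$-optimal policy with probability at least $1/2$ in each MDP needs at least $N/4-5$ episodes.

The instance runs $N$ independent copies of a slow combination lock under shared actions. Two copies can rarely be opened in the same episode, so the learner must try them separately.

For $H\ge d^2$, the largest admissible $N$ is $(AH)^{\Omega(d)}$, and its logarithm is $O(d\ln(AH))$. The factor multiplying $\mathrm{polylog}|\Phi|$ is therefore $(AH)^{\Theta(d)}$. In particular, no bound of the form $g(d)\,\mathrm{poly}(A,H,\log|\Phi|)$ holds, whatever the function $g$. A remark after the proof gives the corresponding factor $(AH)^{\Theta(K)}$ for abstractions.

### 4.2 Offline Policy Evaluation

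> **Theorem 5.** Let $d\ge3$, $H\ge2d$, $\kappa\ge4$ and $\varepsilon\le4^{-d}$. There are two MDPs, a target policy, a family of two candidates, and a distribution $\mu$ such that Assumption 1 and one-step coverage $\kappa$ hold in both MDPs. Any estimator with $\|f-q^{\pi_e}\|_\mu\le\varepsilon$ with probability at least $3/4$ in both needs
> $$n\ge\frac1{96\,\varepsilon^2}\Big(\frac{\kappa H^2}{16d^2}\Big)^{2d-5}.$$

Thus the kernel argument of Theorem 1 gives the correct power of $\kappa H^2$, namely $2d+O(1)$.

> **Takeaway #2: The Cost of Not Knowing the Representation.** For long horizons, the worst-case cost grows at least linearly with the number of candidates up to a threshold of $(AH)^{\Theta(d)}$. Arbitrarily many candidates cost only $(AH)^{O(d)}$ times a polylogarithmic factor.

## 5. Limitations and Future Work

Our guarantees are statistical. CAST searches over the whole family and uses supremum norms of known features, so we make no claim of computational efficiency. The online upper and lower bounds have different constants in the exponent. We assume exact completeness, and we bound sample complexity rather than regret. Finally, the representation must be shared across time steps. If each step has its own features, then $d$ is their total dimension, and the earlier lower bounds apply.

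## 6. Conclusion

We studied the cost of selecting a Bellman-complete representation, or a bisimulation, from a large class. For representations of fixed size, the cost is polylogarithmic in the number of candidates and polynomial in the horizon and the number of actions. The degree of the polynomial is proportional to the size of the representation, and this is unavoidable. The proof turns stability, which Pavse et al. (2025) established as a benefit of bisimulation-based representations, into a test that can be run on data.

## A. Background

### A.1 Standard Results

**Bernstein's inequality.** Suppose $\mathrm{Var}\,Z\le\sigma^2$ and $|Z-\mathbb EZ|\le B$. For $n$ independent samples, with probability at least $1-2e^{-\ell}$,
$$|(\hat{\mathbb E}-\mathbb E)Z|\le\sqrt{2\sigma^2\ell/n}+2B\ell/(3n).$$

**John's theorem** (John, 1948). Every $D$-dimensional real normed space has a Euclidean norm $|\cdot|$ with $|z|\le\|z\|\le\sqrt D\,|z|$.

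**Performance difference** (Kakade & Langford, 2002). For a deterministic policy $\pi$,
$$J(\pi^*)-J(\pi)=H\,\mathbb E_{s\sim d^\pi}\big[\max_aq^*(s,a)-q^*(s,\pi(s))\big].$$

### A.2 Algorithm Pseudocode

**Algorithm 1: CAST**

1. Set $\alpha:=\varepsilon/(12H\sqrt A)$, $\eta:=\frac\alpha2(800A\sqrt dH^2)^{-2d}$, and $\xi:=\eta^2/(34R)$.
2. Let $G_1\subseteq\mathcal F$ be a smallest $\xi$-net, and set $I:=1+\lceil4\ln|G_1|\rceil$.
3. For $i=1,\dots,I$:
   - Let $\hat q_i$ be a pointwise median of $G_i$, and let $\pi_i$ be greedy for $\hat q_i$.
   - Draw $n$ fresh transitions from $\mu_{\pi_i}$, where $n$ is the least integer satisfying (2) with failure probability $\delta/I$.
   - Let $G_{i+1}$ contain those $g\in G_i$ that are within $\xi$ in $\|\cdot\|_\infty$ of a function certified on these data (Definition 4).
   - If $|G_{i+1}|\ge\frac34|G_i|$, or $G_{i+1}$ is empty, or $i=I$, return $\pi_i$.

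## B. Theoretical Results

### B.1 Validity of the One-Step Test

**Proof of Lemma 1.** For $u,w,h\in\mathcal F$, put $g:=u-w$. The integrand of Definition 2 is
$$Z=g\,(u-Y_h)-\tfrac14g^2=g\cdot\big(\tfrac{3u+w}4-Y_h\big).$$
Since $R\ge H$, we have $|Y_h|\le1+\gamma R\le R$. Both factors in the last product are therefore at most $2R$ in absolute value. Hence $|Z|\le4R^2$ and $\mathbb EZ^2\le4R^2\|g\|_\mu^2$.

Let $\ell:=\ln(2\mathcal N(\xi)^3/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every triple from a smallest $\xi$-net satisfies
$$|(\hat{\mathbb E}-\mathbb E)Z|\le\|g\|_\mu\sqrt{\frac{8R^2\ell}n}+\frac{6R^2\ell}n\le\frac{\|g\|_\mu^2}{16}+\frac{38R^2\ell}n.$$

Rounding an arbitrary triple to the net changes each factor of $Z$ by at most $2\xi$, and so changes $Z$ by at most $8R\xi$. The rounded $g$ has squared norm at most $2\|g\|_\mu^2+8\xi^2$. By (2), every triple in $\mathcal F$ then satisfies
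$$|(\hat{\mathbb E}-\mathbb E)Z|\le\frac{\|g\|_\mu^2}8+\frac{\xi^2}2+16R\xi+\frac{\eta^2}2\le\frac{\|g\|_\mu^2}8+\eta^2. \tag{5}$$

For (a), take $h=h^\circ$ and $u=\mathcal Th^\circ$. Then $\mathbb E[u-Y_h\mid s,a]=0$, so $\mathbb EZ=-\frac14\|g\|_\mu^2$. By (5), $\hat{\mathbb E}Z\le\eta^2$ for every $w$.

For (b), take $w=\mathcal Th^\circ$ and write
$$u-Y_h=g+(w-Y_{h^\circ})+(Y_{h^\circ}-Y_h).$$
The middle term has conditional mean zero. Let $x:=\sqrt\kappa\|h-h^\circ\|_\mu$. By Cauchy–Schwarz and (1),
$$\mathbb EZ\ge\tfrac34\|g\|_\mu^2-x\|g\|_\mu.$$
Acceptance and (5) give $\mathbb EZ\le\frac18\|g\|_\mu^2+2\eta^2$. Thus $\frac58\|g\|_\mu^2\le x\|g\|_\mu+2\eta^2$, which implies
$$\|g\|_\mu\le\tfrac85x+\sqrt{16/5}\,\eta\le2x+2\eta.\qquad\blacksquare$$

### B.2 Supporting Theoretical Results

In this subsection, $(E,\|\cdot\|)$ is a real normed space of dimension $D$, and $\Delta$ is a seminorm on $E$ whose square is a quadratic form. We fix $c\ge2$ and $\zeta>0$.

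**Lemma 2.** Let $Tz:=\mathbf b+\gamma\mathbf Mz$, where $\|\mathbf b\|\le1$ and $\mathbf M$ is linear with operator norm at most $1$. Suppose that $\Delta(Tz)\le c\Delta(z)+\zeta$ whenever $\|z\|\le R$. Then the fixed point $z^*$ of $T$ satisfies
$$\Delta(z^*)\le\frac\zeta c\,(1+2Hc)^D.$$

*Proof.* Define $W:\ell^2\to E$ by $Wx:=\sum_{t\ge0}\gamma^{t/2}x_t\mathbf M^t\mathbf b$. In coordinates, $\mathbf K=WW^\top$ solves (3). Give the range $E_0$ of $W$ the Euclidean norm
$$|z|:=\min\{\|x\|_2:Wx=z\}.$$
For $z\in E_0$ we have
$$|\mathbf b|\le1,\qquad|\gamma\mathbf Mz|\le\sqrt\gamma\,|z|,\qquad\|z\|\le\sqrt H\,|z|.$$
The first inequality uses $x=(1,0,\dots)$. The second uses $\gamma\mathbf MWx=\sqrt\gamma\,W(0,x_0,x_1,\dots)$. The third is Cauchy–Schwarz. In particular, $T$ is a $\sqrt\gamma$-contraction of $E_0$.

Choose an orthonormal basis $e_1,\dots,e_{D_0}$ of $E_0$ in which
$$\Delta(z)^2=\sum_jm_j^2\langle e_j,z\rangle^2,\qquad0\le m_1\le\dots\le m_{D_0}.$$
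Let $\Pi_i$ be the orthogonal projection onto the span of $e_1,\dots,e_i$. Each $\Pi_iT$ is a $\sqrt\gamma$-contraction, so it has a unique fixed point $z_i$. We have $z_0=0$ and $z_{D_0}=z^*$. Moreover, $|z_i|\le1/(1-\sqrt\gamma)\le2H$, so $\|z_i\|\le R$.

The identity
$$z_i-z_{i-1}=\Pi_i(Tz_i-Tz_{i-1})+\langle e_i,Tz_{i-1}\rangle e_i$$
gives $|z_i-z_{i-1}|\le2H|\langle e_i,Tz_{i-1}\rangle|$. This difference lies in the range of $\Pi_i$, so
$$\Delta(z_i-z_{i-1})\le m_i|z_i-z_{i-1}|\le2H\Delta(Tz_{i-1})\le2H\big(c\Delta(z_{i-1})+\zeta\big).$$
Therefore $\Delta(z_i)+\zeta/c\le(1+2Hc)\big(\Delta(z_{i-1})+\zeta/c\big)$. Iterating $D_0\le D$ times proves the lemma. $\blacksquare$

**Lemma 3.** Let $D\ge1$ and $\|z^*\|\le H$. Suppose that for every $y$ with $\|y-z^*\|\le H$ there is $y^+\in E$ with
$$\|y^+-z^*\|\le\gamma\|y-z^*\|,\qquad\Delta(y^+)\le c\Delta(y)+\zeta.$$
Then $\Delta(z^*)\le\zeta\,(66c^2\sqrt DH^2)^D$.

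*Proof.* Take the Euclidean norm $|\cdot|$ from John's theorem. Choose orthonormal coordinates in which $\Delta(z)^2=\sum_jm_j^2z_j^2$ with $m_j\ge0$. Set
$$\lambda_-:=\frac1{4H},\qquad\lambda_+:=2H\sqrt D(c+2),\qquad\beta:=1-\frac1{2H},\qquad\rho_i:=H\beta^i.$$
We construct points $y_i$ and nondecreasing numbers $t_i$ such that
$$\|y_i-z^*\|\le\rho_i,\qquad\Delta(y_i)\le t_i.$$
Start from $y_0:=0$ and $t_0:=\zeta$, and write $\sigma_i:=t_i/\rho_i$. Since $t_i\ge\zeta$, we always have $\Delta(y_i^+)\le(c+1)t_i$.

*Case 1: some $m_j$ lies in $(\lambda_-\sigma_i,\lambda_+\sigma_i)$.* Set $y_{i+1}:=y_i^+$ and $t_{i+1}:=(c+1)t_i$. Both bounds are preserved because $\gamma\le\beta$.

*Case 2: no $m_j$ lies in this interval.* Let $u:=y_i^+-y_i$. Then $|u|\le2\rho_i$ and $\Delta(u)\le(c+2)t_i$. Split $u=u_{\rm lo}+u_{\rm hi}$ according to whether $m_j\le\lambda_-\sigma_i$ or $m_j\ge\lambda_+\sigma_i$. We have
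$$\|u_{\rm hi}\|\le\frac{\sqrt D\,\Delta(u)}{\lambda_+\sigma_i}\le\frac{\rho_i}{2H}.$$
Set $y_{i+1}:=y_i+u_{\rm lo}=y_i^+-u_{\rm hi}$. Then
$$\|y_{i+1}-z^*\|\le\big(\gamma+\tfrac1{2H}\big)\rho_i=\rho_{i+1}.$$
Let $w_i$ be the largest $m_j$ that is at most $\lambda_-\sigma_i$, or $0$ if there is none. Since $\Delta(u_{\rm lo})\le2w_i\rho_i$, we may set $t_{i+1}:=t_i(1+2w_i/\sigma_i)$.

It remains to bound $t_i$. In both cases $\sigma_{i+1}\ge\sigma_i/\beta$. Fix an index $j$.

A Case 1 step caused by $m_j$ has $\sigma_i\in(m_j/\lambda_+,m_j/\lambda_-)$, and it multiplies $\sigma_i$ by at least $c+1$. If there are $n_j$ such steps, then $(c+1)^{n_j-1}\le\lambda_+/\lambda_-$. Together, these steps multiply $t_i$ by at most $(c+1)\lambda_+/\lambda_-$.

Next consider the Case 2 steps with $w_i=m_j$. At the first of them, $m_j/\sigma_i\le\lambda_-$. Hence the sum of $2m_j/\sigma_i$ over these steps is at most $2\lambda_-/(1-\beta)=1$. Together, they multiply $t_i$ by at most $e$.

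Steps with $w_i=0$ leave $t_i$ unchanged. Multiplying over $j$ and using $(c+1)(c+2)\le3c^2$, we obtain
$$t_i\le\zeta\big(8e(c+1)(c+2)\sqrt DH^2\big)^D\le\zeta\big(66c^2\sqrt DH^2\big)^D.$$
Since $y_i\to z^*$ and $\Delta$ is continuous, the lemma follows. $\blacksquare$

### B.3 Main CAST Theoretical Results

For Theorems 1 and 2, let $f$ be certified by $L$. We take $E:=L\times L^*$, so $D\le2d$, and set
$$\|(h,h^\circ)\|:=\max\{\|h\|_\infty,\|h^\circ\|_\infty\},\qquad\Delta(h,h^\circ):=\|h-h^\circ\|_\mu,$$
with $c:=2\sqrt\kappa$ and $\zeta:=2\eta$. The case $D=0$ is trivial.

**Proof of Theorem 1.** Write $P^{\pi_e}h:=Pv_h$. Completeness gives $r=\mathcal T0\in L^*$, and $P^{\pi_e}h=(\mathcal Th-r)/\gamma\in L^*$ for $h\in L^*$. The operator $\mathcal T$ preserves the ball of radius $R$. By Lemma 1(a), the triple $(L^*,r,P^{\pi_e})$ certifies $q^{\pi_e}$.

Now let $(L,b,M)$ certify $f$. Put $\mathbf b:=(b,r)$ and $\mathbf M(h,h^\circ):=(Mh,P^{\pi_e}h^\circ)$. The fixed point of $z\mapsto\mathbf b+\gamma\mathbf Mz$ is $(f,q^{\pi_e})$. Lemma 1(b) supplies the hypothesis of Lemma 2. Hence
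$$\|f-q^{\pi_e}\|_\mu\le\frac\eta{\sqrt\kappa}(1+4H\sqrt\kappa)^{2d}\le(5H\sqrt\kappa)^{2d}\eta.$$
Taking $\eta=\varepsilon(5H\sqrt\kappa)^{-2d}$ in (2) gives the sample size. $\blacksquare$

**Proof of Theorem 2.** The space $L^*$ is closed and contains every $\mathcal T^t0$, so $q^*\in L^*$. If $h^\circ\in L^*$ and $\|h^\circ-q^*\|_\infty\le H$, then $h^\circ$ and $\mathcal Th^\circ$ have norm at most $2H\le R$. Lemma 1(a) and the contraction property show that $q^*$ is certified.

Let $z^*:=(f,q^*)$. Given $y=(h,h^\circ)$ with $\|y-z^*\|\le H$, let $u$ be the backup of $h$ from Definition 4, and set $y^+:=(u,\mathcal Th^\circ)$. Then $\|y^+-z^*\|\le\gamma\|y-z^*\|$. Lemma 1(b) gives $\Delta(y^+)\le c\Delta(y)+\zeta$. Lemma 3 now applies, and $66c^2\sqrt{2d}\le400\kappa\sqrt d$. $\blacksquare$

**Proof of Theorem 3.** Each round uses fresh data. With probability at least $1-\delta$, the event of Lemma 1 therefore holds in every round that is run. We work on this event.

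By (4) and Theorem 2, $q^*$ is certified in every round, so a net point within $\xi$ of $q^*$ is never discarded. Writing $\mu_i:=\mu_{\pi_i}$, we also have
$$\|g-q^*\|_{\mu_i}\le\alpha+\xi\le2\alpha\quad\text{for every }g\in G_{i+1}.$$
Since the sets stay nonempty, at most $\ln|G_1|/\ln(4/3)<I$ rounds can discard more than a quarter of the functions. The algorithm thus returns in a round with $|G_{i+1}|\ge\frac34|G_i|$.

At each $(s,a)$, at least half of the functions in $G_i$ are at least as far from $q^*(s,a)$ as the median is. At least $|G_i|/4$ of these functions survive. Hence, pointwise,
$$(\hat q_i-q^*)^2\le\frac4{|G_i|}\sum_{g\in G_{i+1}}(g-q^*)^2,$$
and so $\|\hat q_i-q^*\|_{\mu_i}\le4\alpha$. The performance difference identity, greediness of $\pi_i$, and (4) give
$$J(\pi^*)-J(\pi_i)\le2H\,\mathbb E_{d^{\pi_i}}\max_a|\hat q_i-q^*|\le2H\sqrt{2A}\,\|\hat q_i-q^*\|_{\mu_i}\le8H\sqrt{2A}\,\alpha\le\varepsilon.$$
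The algorithm uses at most $In$ episodes, which is within the stated bound. $\blacksquare$

### B.4 Lower Bounds

**Proof of Theorem 4.** Let $k:=d-1$ and $p:=k/(H-1)\le1$.

*Construction.* A lock has a stage in $\{0,\dots,k,\mathrm{dead}\}$ and a cue in $\mathcal A$. It starts at stage $0$, and its cue is drawn uniformly at every step. At a stage $j<k$, playing the cue advances the lock to $j+1$ with probability $p$ and otherwise leaves it at $j$. Any other action sends it to the dead stage. Stage $k$ and the dead stage are absorbing. We say that a lock *opens* when it reaches stage $k$.

The state lists the stages and cues of $N$ locks. They receive the same actions and use independent randomness. In the MDP $\mathcal M_i$, the reward is $1$ when lock $i$ is at stage $k$ and $0$ otherwise. The auxiliary MDP $\mathcal M_0$ has the same dynamics and no reward.

*Completeness.* The feature map $\phi_i$ consists of the indicator that lock $i$ is at stage $k$, together with, for each $j<k$, the indicator that lock $i$ is at stage $j$ and the action equals its cue. For $h$ in its span, $v_h$ depends only on the stage of lock $i$ and vanishes at the dead stage. In $\mathcal M_i$, the function $\mathcal Th$ is therefore constant on the support of each indicator and zero elsewhere. So $\phi_i$ is Bellman complete in $\mathcal M_i$.

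*Optimal value.* Draw all cues and all coins of bias $p$ for an episode in advance. Let $\tau_i$ be the number of steps needed for $k$ successes of the coin of lock $i$. It is a sum of $k$ geometric variables, so
$$\mathbb E\,x^{\tau_i}=\Big(\frac{px}{1-(1-p)x}\Big)^k\quad\text{for }x\in(0,1).$$
Since $\gamma p=k(1-\gamma)$, following the cues of lock $i$ earns $H\,\mathbb E\gamma^{\tau_i}=H(k/(k+1))^k\ge H/e$.

*Pairs of locks.* If locks $i\ne j$ both open, their cues agree for the first $\min(\tau_i,\tau_j)$ steps. Whatever the policy, this has probability at most
$$\mathbb E A^{-\min(\tau_i,\tau_j)}\le2\,\mathbb EA^{-\tau_i}\le2\Big(\frac p{A-1}\Big)^k\le\frac2{N^2}.$$
Let $F$ be the number of locks that open in an episode. Since $F\le1+\binom F2$, every policy, including every history-dependent one, has $\mathbb EF\le2$.

*Counting.* Run the learner for at most $n$ episodes in $\mathcal M_0$. Let $U$ be the set of locks that open at some time, so $\mathbb E|U|\le2n$. Let $V$ be the set of $i$ for which the returned policy is $H/6$-optimal in $\mathcal M_i$. For $i\in V$, that policy opens lock $i$ with probability at least $1/e-1/6>1/5$. Hence $|V|\le10$.

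With shared randomness, the runs in $\mathcal M_0$ and $\mathcal M_i$ coincide unless $i\in U$. The success probability in $\mathcal M_i$ is therefore at most $\Pr[i\in U\cup V]$. Averaging over $i$ gives $1/2\le(2n+10)/N$. $\blacksquare$

**Remark on abstractions.** Restrict the cues to two of the actions. Each lock then defines an abstraction with $2k+2$ states, which is a bisimulation in its own MDP, and the proof applies for $N\le((H-1)/k)^{k/2}$.

Alternatively, take $p=1$ and use one lock for each of the $A^k$ fixed cue sequences. This is essentially the instance of Modi et al. (2020). The stage is now a bisimulation with $k+2$ states. We have $F\le1$, and the optimal value is $H\gamma^k\ge H/e$, so the same counting applies with $N=A^k$.

For $H\ge K^2$, the larger of the two bounds is $(AH)^{\Omega(K)}$.

**Proof of Theorem 5.** Let $k:=2d-5$, $p:=1/(H-1)$, and $\lambda_i:=1-ip$ for $0\le i\le k$. Note that $kp\le2d/H\le1$.

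*Construction.* The states are $0,1,2,\dots$. Action $1$ moves from $s$ to $s+1$, and action $0$ moves to state $0$. The target policy always plays $1$. The data come from the stationary distribution of the policy that plays $1$ with probability $1/\kappa$. Thus one-step coverage $\kappa$ holds, $\mu(s,1)\le\kappa^{-s}/4$, and action $0$ has mass at least $3/4$.

The two MDPs are indexed by $\omega\in\{0,1\}$. Action $0$ gives no reward. Action $1$ gives a Bernoulli reward with mean
$$\frac12+3\varepsilon\sum_{i\equiv\omega\ (\mathrm{mod}\ 2)}\binom ki\lambda_i^s\ \in\Big[\frac12,\frac34\Big].$$
Let $L_\omega$ be spanned by $\mathbf 1\{a=0\}$, $\mathbf 1\{a=1\}$, and the $d-2$ functions $\mathbf 1\{a=1\}\lambda_i^s$ with $i\equiv\omega$. The operator $P^{\pi_e}$ maps these to $0$, to $1$, and to $\mathbf 1\{a=1\}\lambda_i^{s+1}+\mathbf 1\{a=0\}$, respectively. The space $L_\omega$ also contains the mean reward of MDP $\omega$, so it is Bellman complete there.

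*Separation.* The two reward means at $(s,1)$ differ by $3\varepsilon C(s)$, where
$$C(s):=\sum_{i=0}^k(-1)^i\binom ki\lambda_i^s.$$
Since $\sum_s\gamma^s\lambda_i^s=H/(i+1)$, we have $\sum_s\gamma^sC(s)=H/(k+1)$. At every pair $(s,0)$, the two value functions therefore differ by $3\varepsilon\gamma H/(k+1)\ge3\varepsilon$. Their distance in $\|\cdot\|_\mu$ is at least $3\varepsilon\sqrt{3/4}>2\varepsilon$.

*Information.* By inclusion–exclusion, $C(s)$ is the probability that $s$ independent draws collect all of $k$ coupons, each of which has probability $p$ per draw. A union bound gives $0\le C(s)\le k!\binom skp^k$. Moreover,
$$\sum_s\kappa^{-s}\binom sk^2\le\Big(\sum_s\kappa^{-s/2}\binom sk\Big)^2=\frac{\kappa^{-k}}{(1-\kappa^{-1/2})^{2k+2}}\le4^{k+1}\kappa^{-k}.$$
Bernoulli laws with means $x,y\in[\frac12,\frac34]$ have KL divergence at most $\frac{16}3(x-y)^2$. The divergence between the laws of one transition is therefore at most
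$$48\varepsilon^2\sum_s\mu(s,1)C(s)^2\le48\varepsilon^2\Big(\frac{4k^2p^2}\kappa\Big)^k\le48\varepsilon^2\Big(\frac{16d^2}{\kappa H^2}\Big)^k.$$

A successful estimator identifies $\omega$ with probability at least $3/4$. The laws of the two datasets must then be at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$, which gives the stated bound on $n$. $\blacksquare$
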